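# Dense k-Subgraph: Ratio $(n/d^*)^{1/3}n^{\epsilon}$ in Polynomial Time, and $o(n^{1/4})$ in Time $n^{O(\log\log n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two deterministic algorithms for approximating the densest $k$-vertex subgraph of an $n$-vertex graph. Fix $\epsilon>0$. The first runs in polynomial time and has ratio $O((n/d^*)^{1/3}n^{\epsilon})$, where $d^*$ is the optimum average degree. The exponent $1/3$ is optimal under the Dense versus Random conjecture. The second has ratio $O(n^{1/4}/(\log n)^{1/2-\epsilon})$. It runs in time $n^{O(\log\log n)}$ for every $k$, and in polynomial time when $k\le\sqrt n/\ln n$.

## 1 Introduction

The input to the *dense k-subgraph* (DkS) problem is an $n$-vertex graph and an integer $k$. The goal is to choose $k$ vertices that induce the largest possible average degree, which we call $d^*$. Feige, Kortsarz and Peleg [FKP] obtained a ratio slightly below $n^{1/3}$. The best published guarantees are those of Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [BCCFV]: ratio $O(n^{1/4+\epsilon})$ in time $n^{O(1/\epsilon)}$, ratio $O(n^{1/4})$ in time $n^{O(\log n)}$, and ratio $O(n^{1/4-\epsilon})$ in time $2^{n^{O(\epsilon)}}$. For $k=n^\alpha$ their polynomial time ratio is $O(n^{\alpha(1-\alpha)+\epsilon})$, and they give a similar bound in terms of the maximum degree.

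We obtain two improvements, each for every fixed $\epsilon>0$.

- Algorithm A runs in time $n^{O(1/\epsilon)}$ and has ratio $O(n^\epsilon R)$, where
$$R=\inf_{0<\theta\le1}\max\left\{(n/k)^{\theta},\ (k/d^*)^{1/\theta-1}\right\}\ \le\ (n/d^*)^{1/3}.$$
A ratio of $O(1+d^*)$ is trivial, and $R$ is polynomially smaller than $n^{\alpha(1-\alpha)}$ as soon as $d^*$ is polynomially larger than $n^{\alpha(1-\alpha)}$, for fixed $0<\alpha<1$.

- Algorithm B has ratio $O(n^{1/4}/(\log n)^{1/2-\epsilon})$ on all instances and runs in time $n^{O(\log\log n)}$. It thus improves both the ratio and the running time of the $O(n^{1/4})$ algorithm of [BCCFV]. It runs in polynomial time when $k\le\sqrt n/\ln n$, a range in which $n^{\alpha(1-\alpha)}$ still reaches $(1-o(1))n^{1/4}$.

We do not know how to make algorithm B polynomial for all the remaining values $k=n^{1/2\pm o(1)}$. So the polynomial time ratio over all $k$, as a function of $n$ alone, remains $n^{1/4+\epsilon}$.

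Some cases of the first bound are known. The choice $\theta=1$ gives the greedy ratio $n/k$, and $\theta=1/2$ follows from Procedures 2 and 3 of [FKP]. Letting $\theta\to0$ gives the ratio $n^\epsilon$ for $d^*=\Omega(k)$ from [FKP, Section 5.1]. On the negative side, almost polynomial ratios are hard under the Exponential Time Hypothesis [Man], and sum-of-squares lower bounds support the exponent $1/4$ [JPRX]. Section 5 discusses how far our bounds could be improved.

Both algorithms use the hair and backbone steps of [BCCFV]. Removing vertices of high degree and searching between two neighborhoods come from [FKP]. Bucketing is used in this setting in [CDK], and exact optimization inside a small candidate set in [CDM]. What we add is an analysis of overlapping neighborhoods. Algorithm A uses overlaps to shrink its candidate sets. Algorithm B also combines many sets with overlapping neighborhoods into a subgraph whose density exceeds the overlap by a logarithmic factor. That step is a sampling argument in the tradition of [KST]. The squaring in Section 4.4 resembles the doubling of configurations in extremal combinatorics, as in [SS].

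## 2 Definitions

**Definition 2.1** *The* density *of a nonempty vertex set is the average degree of the subgraph it induces. The largest density of a set of $k$ vertices is $d^*$.*

We assume that $2\le k<n$, that the graph has an edge, and that $n$ is large in terms of $\epsilon$. Constants in approximation ratios may depend on $\epsilon$.

**Definition 2.2** *The* search problem *has parameters $d\ge\rho\ge1$. Its input is a graph in which some set of at most $k$ vertices, the* promised set, *spans at least $2dk$ edges. Its output is a* dense set: *a set of at most $2k$ vertices of density at least $\rho/2$. We write $r=d/\rho$.*

The following reduction is standard (cf. [BCCFV]) and is proved in the appendix.

**Lemma 2.3** *Let $d=d^*/8$ and $r\ge1$. A set of $k$ vertices of density $\Omega(d^*/r)$ can be found in polynomial time, using at most $n^2$ calls to a procedure for the search problem with $\rho=d/r$. If $d<r$, no calls are needed.*

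There are at most $k^2$ possible values of $d^*$. We try them all, and so may treat $d$ as known.

**Notation.** $N(v)$ is the neighborhood of $v$, and $\deg(v,S)=|N(v)\cap S|$. We put $N_h(S)=\{v:\deg(v,S)\ge h\}$ and $N(S)=N_1(S)$. For sets that may overlap, $e(S,T)=\sum_{v\in T}\deg(v,S)=e(T,S)$. Finally,
$$Z(S)=\{v:\deg(v,S)>3\rho|S|/k\},\qquad D=3\rho n/k,\qquad \ell=\log_2(4\rho).$$
Note that $\ell^2\le5\rho$. We shall always have $r\ge16$.

## 3 An approximation ratio of $O((n/d^*)^{1/3}n^\epsilon)$

**Theorem 3.1** *For every fixed $0<\epsilon<1$, there is a deterministic algorithm A that runs in time $n^{O(1/\epsilon)}$ and approximates DkS within $O(n^\epsilon R)$. Moreover, $R\le(n/d^*)^{1/3}$.*

The algorithm generates a family of vertex sets and applies the same test to each.

### 3.1 A local test

**Procedure 1** *(examining a set $S$)*

1. *Suppose $1\le|S|\le k$. If $|N_\rho(S)|\ge|S|$, return $S$ together with $|S|$ vertices of $N_\rho(S)$. Otherwise compute the densest subset of $S\cup N_\rho(S)$, and return it if its density is at least $\rho/2$.*
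2. *Suppose $|S|>k$. Split $S$ into $\lceil|S|/k\rceil$ blocks of size at most $k$. Apply step 1 to each block, and then to $Z(S)$.*

A densest subset of unrestricted size can be computed in polynomial time [GGT]. Any set returned is a dense set, and ends the search. If nothing is returned, we say that $S$ *passes*.

**Lemma 3.2** *Suppose that $S$ passes.*

*(a) If $|S|\le k$, then $e(S',T)\le\rho(|S'|+|T|)$ for all $S'\subseteq S$ and all $T$.*

*(b) If $|S|>k$, then $|Z(S)|\le k$ and $Z(S)$ passes.*

*(c) If $|T|\le k$, then $e(S,T)\le3\rho\max\{|S|,k\}$.*

**Proof:** For (a), let $T_1=T\cap N_\rho(S)$. Every nonempty subset of $S\cup N_\rho(S)$ has density below $\rho/2$, so $e(S',T_1)\le\rho(|S'|+|T_1|)/2$. Each vertex of $T\setminus T_1$ contributes less than $\rho$.

If $|S|>k$, summing (a) over the blocks gives $e(S,T)\le\rho|S|(1+2|T|/k)$. Taking $T=Z(S)$ proves (b). Part (c) follows from this inequality and (a). □

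**Lemma 3.3** *Suppose that $S$ passes and $|S|\le k$. Let $S'\subseteq S$, and let every vertex of $S'$ have at least $g\ge4\rho$ neighbors in a set $W$. Then*
$$|N(S')\cap W|\ge\frac{g|S'|}{4\rho},\qquad\text{and}\qquad |N_h(S')\cap W|\ge\frac{g|S'|}{4\ell h}\ \text{ for some integer }1\le h\le2\rho .$$

**Proof:** Let $T$ consist of the vertices of $W$ with more than $2\rho$ neighbors in $S'$. Lemma 3.2(a) gives $e(S',T)\le\rho|S'|+e(S',T)/2$, and hence $e(S',T)\le2\rho|S'|\le g|S'|/2$. So $e(S',W\setminus T)\ge g|S'|/2$, which proves the first claim.

For the second, group the vertices of $W\setminus T$ by the interval $[h,2h)$ containing their degree into $S'$, where $h$ is a power of two. There are at most $\ell$ groups, and one of them receives at least $g|S'|/(2\ell)$ edges. □

Both of our algorithms begin by examining the whole vertex set $V$ and deleting $Z(V)$. The maximum degree is then at most $D$. By Lemma 3.2, the promised set loses at most $3\rho k\le dk/2$ edges. The letter $n$ continues to denote the original number of vertices.

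As long as the promised set spans at least $dk$ edges, repeatedly discarding its vertices of degree below $d$ leaves a nonempty set $H$. This set has at most $k$ vertices and induces minimum degree at least $d$. By Lemma 3.2(c), every set $S$ that passes satisfies
$$|S\cap H|\le3\max\{|S|,k\}/r.\tag{1}$$

### 3.2 Hairs and backbones

**Procedure 2** *Starting from the remaining vertex set, generate and examine all sets obtainable by at most $\lceil2/\epsilon\rceil$ operations of the following two kinds.*

- Hair: *replace $S$ by $S\cap N(w)$, for a vertex $w$.*
- Backbone: *replace $S$ by $N_h(S)$, for an integer $1\le h\le n$.*

**Lemma 3.4** *Let $\epsilon\le\theta\le1$. Procedure 2 solves the search problem if*
$$r\ge n^\epsilon\max\{(n/k)^\theta,(k/d)^{1/\theta-1}\}.$$

**Proof:** Suppose that all generated sets pass. For a set $S$ that meets $H$, put $\Psi(S)=|S\cap H|/|S|^\theta$. Initially $\Psi\ge|H|/n^\theta$, and always $\Psi\le|H|$. For a contradiction, it suffices to show that some operation always multiplies $\Psi$ by more than $n^{\epsilon\theta/2}$.

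Suppose $|S|>k$, and let $S_w=S\cap N(w)$ for $w\in H$. Then $\sum_w|S_w\cap H|\ge d|S\cap H|$, while $\sum_w|S_w|\le3\rho|S|$ by Lemma 3.2(c). By concavity, $\sum_w|S_w|^\theta\le k^{1-\theta}(3\rho|S|)^\theta$. Hence some hair multiplies $\Psi$ by at least
$$\frac{d}{k^{1-\theta}(3\rho)^\theta}=(r/3)^\theta(d/k)^{1-\theta}\ge(n^\epsilon/3)^\theta .$$

Suppose $|S|\le k$. Take $h$ from Lemma 3.3, applied with $S'=S\cap H$ and $W=H$. Since $|N_h(S)|\le D|S|/h$, this backbone operation multiplies $\Psi$ by at least
$$\frac{d}{4\ell h^{1-\theta}D^\theta}\ge\frac{r}{12\ell(n/k)^\theta}\ge\frac{n^\epsilon}{12\ell}.$$
Both factors exceed $n^{\epsilon\theta/2}$. □

### 3.3 Algorithm A

Algorithm A combines Lemma 2.3 with Procedure 2, using the best $\theta\in[\epsilon,1]$. Restricting $\theta$ costs a factor of at most $n^\epsilon$, and replacing $d^*$ by $d$ costs at most $8^{1/\epsilon}$. The ratio is therefore $O(n^{2\epsilon}R)$, and we rescale $\epsilon$.

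To bound $R$, let $x=\ln(k/d^*)$, $y=\ln(n/k)$ and $z=(x+y)/3$. If $y\le z$, take $\theta=1$. Otherwise take $\theta=z/y$. Then $\theta y=z$ and $x(1/\theta-1)=x(2z-x)/z\le z$. In both cases $R\le e^z=(n/d^*)^{1/3}$. This proves Theorem 3.1.

We also let algorithm A consider the trivial solution, of ratio $O(1+d^*)$. If $k=n^\alpha$ and $d^*\ge n^{\alpha(1-\alpha)}$, the choice $\theta=\alpha$ gives $R\le n^{\alpha(1-\alpha)}$. So the ratio is always $O(n^{\alpha(1-\alpha)+\epsilon})$. If $d^*$ is larger by a polynomial factor, a slightly smaller $\theta$ gives a polynomial gain.

## 4 Improving over $O(n^{1/4})$

**Theorem 4.1** *Fix $0<\epsilon<1$ and let $r=n^{1/4}/(\ln n)^{(1-\epsilon)/2}$. There is a deterministic algorithm B that approximates DkS within $O(r)$ in time $n^{O(\log\log n)}$. It runs in polynomial time when $k\le r^2/160$, and in particular when $k\le\sqrt n/\ln n$.*

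Throughout this section $r$ has this value, $\rho=d/r\ge1$, and
$$L=\ln n,\qquad Q=\rho L,\qquad b=d^2/k,\qquad t=\lceil100/\epsilon\rceil,\qquad\delta=t^{-6}.$$
Since $L$ is large, $Q$ exceeds any fixed multiple of $\rho$. We use this freely. We may assume that
$$n^{1/2-\delta}\le k\le n^{1/2+\delta},\qquad Q\le n^\delta.\tag{2}$$
Indeed, if (2) fails, then either $\alpha(1-\alpha)<1/4-\delta^2$ or $d^*\ge n^{1/4+\delta/2}$. In both cases algorithm A, run with accuracy $\delta^2/2$, has ratio $n^{1/4-\Omega(1)}$. Under (2) we have $n^{1/4-\delta}\le d\le n^{1/4+\delta}$ and $n^{-3\delta}\le b\le n^{3\delta}$.

Define $\Delta=10^6D(\rho/L)^{2-\epsilon}$. Substituting $d=\rho r$ gives
$$\frac{3\rho D}{k}=\frac{9L^{2-2\epsilon}}{\rho^2}\,b^2\le Q^2b^2,\qquad\frac{3\rho\Delta}{k}=\frac{9\cdot10^6}{Q^\epsilon}\,b^2,\qquad\frac kr=\frac{\rho d}{b}.\tag{3}$$

Section 4.1 arranges that the relevant sets satisfy $|N_h(S)|\le\Delta|S|/h^2$. Section 4.2 turns the factor $Q^\epsilon$ in (3) into a gain for every hair and backbone pair. A constant number of pairs then pays for the faster but less exact operations of Sections 4.3 and 4.4.

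### 4.1 Clusters

A nonempty set $S$ is an *$h$-cluster*, for an integer $1\le h\le4\rho$, if
$$|S|\le\min\{k,\ hk/(3\rho)\}\qquad\text{and}\qquad|N_h(S)|>\Delta|S|/h^2 .$$

**Lemma 4.2** *In a graph of maximum degree at most $D$, let $S_1,\dots,S_M$ be disjoint $h$-clusters. Suppose that their sizes are within a factor of two of each other and sum to at least $kn^{0.1}$. Then a dense set can be found deterministically in polynomial time.*

**Proof:** Put $\tau=\rho/L$ and $u=h/\tau\le4L$. Since $|N_h(S_1)|\le D|S_1|/h$, we have $h>\Delta/D=10^6\tau^{2-\epsilon}$. As $h\ge1$, this gives $u^{2-\epsilon}\ge h/\tau^{2-\epsilon}>10^6$. Therefore
$$u>1000,\qquad\Delta/h\ge10^6D/u^2 .$$

Let $\sigma$ be the largest cluster size, and let $j=\lceil\rho/h\rceil\le4\rho/h=4L/u$. The size bound for clusters gives $j\sigma\le k$. We shall choose $p=\lfloor k/\sigma\rfloor\ge j$ clusters. Their union $X$ has at most $k$ vertices.

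Say that $S_i$ *covers* $v$ if $v\in N_h(S_i)$. Each cluster covers at least $\pi n$ vertices, where
$$\pi=\frac{\sigma\Delta}{2h^2n}\ge\frac{8\sigma j}{ku^2}.$$
Since $M\ge kn^{0.1}/\sigma$, we have $\pi M\ge4j$. Let $U$ be the set of vertices covered at least $\pi M/2$ times. On average, a cluster covers at least $\pi n/2$ vertices of $U$.

Suppose that $|U|\le kn^{0.1}$. Choose the $p$ clusters that cover the most vertices of $U$. Then $e(X,U)\ge hp\pi n/2\ge2\rho n/u^2$. The $\min\{k,|U|\}$ vertices of $U$ with most neighbors in $X$ receive at least $2\rho n^{0.9}/u^2\ge\rho k$ of these edges. Together with $X$ they form a dense set.

Suppose that $|U|>kn^{0.1}$. Draw $p$ clusters at random without replacement, and form $j$ consecutive batches of $\lfloor p/j\rfloor\ge k/(2\sigma j)$ draws. Fix $v\in U$. As long as $v$ has been covered fewer than $j$ times, the next draw covers it with probability at least $(\pi M/2-j)/M\ge\pi/4$. Under the same condition, the next batch covers it with probability at least $1-e^{-1/u^2}\ge1/(2u^2)$. Hence $v$ is covered at least $j$ times with probability at least
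$$(2u^2)^{-j}\ge n^{-4\ln(2u^2)/u}\ge n^{-0.1}.$$

So the expected number of vertices covered at least $j$ times is at least $k$. The conditional probabilities involved are hypergeometric tails, and the method of conditional expectations finds a choice that attains this number. Each such vertex has at least $jh\ge\rho$ neighbors in $X$. Any $k$ of them form a dense set with $X$. □

Besides hairs and backbones, we use a third operation.

- *Walk:* given a set $X$, vertices $w,v$ and an integer $0\le i\le n$, let $Y=N(X\cap N(w))$ and $B_0=\{v\}$. Put
$$B_{j+1}=\begin{cases}N(B_j)\cap(Y\setminus Z(X))&j\text{ even},\\ N(B_j)\cap(X\setminus Z(Y))&j\text{ odd}.\end{cases}$$
Replace $X$ by $B_i$.

Let $\mathcal F$ be the family of sets obtainable from singletons by at most $m$ operations of the three kinds. It has $n^{O(m)}$ members. The depth $m$ is fixed in Section 4.5.

**Procedure 3**

1. *Let $G_0$ be the graph left after the initial deletion of $Z(V)$.*
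2. *Generate $\mathcal F$ in the current graph and examine its members. If some member is an $h$-cluster, store it, delete its vertices, and repeat this step.*
3. *Group the stored clusters $S$ by $h$ and $\lfloor\log_2|S|\rfloor$. If a group has total size at least $kn^{0.1}$, apply Lemma 4.2 to it in $G_0$. Otherwise examine the union of the stored clusters in $G_0$.*

The stored sets are disjoint, and they are also clusters in $G_0$. The procedure runs in time $n^{O(m)}$.

Assume from now on that it finds no dense set. There are at most $8Q$ groups, so at most $8Qkn^{0.1}$ vertices were deleted in step 2. By Lemma 3.2(c), this costs the promised set at most $24\rho Qkn^{0.1}\le dk/2$ further edges. The final graph therefore contains a set $H$ as in Section 3.1.

We work in this graph. All members of $\mathcal F$ pass, and none is a cluster. Applied to singletons, this shows that every degree is at most $\Delta$. We shall derive a contradiction, counting the depth of the sets used at the end.

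### 4.2 Amplification

A *record* is a pair $(X,s)$ with $X\in\mathcal F$ and $0<s\le|X\cap H|$. Its *quality* is $\Phi=bs^2/|X|$. Every record satisfies
$$\Phi/b\le s\le k.\tag{4}$$
If $|X|\le k$, then Lemma 3.3, the bound $|N(X)|\le D|X|$ and (3) show that
$$\big(N(X),\ sd/(4\rho)\big)\ \text{ is a record of quality at least }\ \Phi/(Q^3b).\tag{5}$$
If $|X|>k$ and $s\ge Q^2/b$, then
$$e(X\cap H,\ H\setminus Z(X))\ge d|X\cap H|/2.\tag{6}$$
To see (6), apply Lemma 3.2(a) and (1) to $Z(X)$. They give
$$e(X\cap H,Z(X)\cap H)\le\rho|X\cap H|+3\rho^2d/b\le d|X\cap H|/2 .$$

**Lemma 4.3** *Let $(X,s)$ be a record with $|X|\le k$ or $s\ge Q^2/b$. One operation produces a record $(X',s')$ of one of the following types.*

*(H) $s'=sd/(4\ell k)$ and $|X'|\le3\rho|X|/k$. In this case $\Phi'\ge\Phi b/Q^2$.*

*(B) $s'=sd/(4\ell h)$ and $|X'|\le\Delta|X|/h^2$, for some $1\le h\le2\rho$.*

*The type is (H) if $|X|>k$, and (B) if $|X|<k/(3\rho)$.*

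**Proof:** If $|X|>k$, then by (6) some $w\in H\setminus Z(X)$ has at least $sd/(2k)$ neighbors in $X\cap H$. Take $X'=X\cap N(w)$.

If $|X|\le k$, Lemma 3.3 gives $h\le2\rho$ such that $T=N_h(X\cap H)\cap H$ has at least $sd/(4\ell h)$ vertices. As $|T|\le k$, we have $h\ge sd/(4\ell k)$. If some $w\in T$ has $\deg(w,X)\le3\rho|X|/k$, then $X\cap N(w)$ gives type (H).

Otherwise $T\subseteq N_{h'}(X)$, where $h'=\max\{h,\lceil3\rho|X|/k\rceil\}\le4\rho$. The set $X$ meets the size condition for an $h'$-cluster but is not one. So $|N_{h'}(X)|\le\Delta|X|/h^2$, which gives type (B).

In type (H) the quality is multiplied by at least $b/(48\ell^2\rho)\ge b/Q^2$. This type is impossible when $|X|<k/(3\rho)$, because $X'$ is nonempty. □

**Lemma 4.4** *Let $(X,s)$ be a record. Suppose either that $\Phi\ge Q^6$, or that $s\ge n^{0.1}$ and $|X|\le n^{0.9}$. Then two operations produce a record with*
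$$\Phi'\ge Q^{\epsilon/2}\Phi,\qquad|X'|\le b^2|X|,\qquad\frac{sb}{160\rho^2}\le s'\le sb .$$

We call these two operations a *round*.

**Proof:** In both cases $s\ge Q^6/b$. Apply Lemma 4.3 to obtain a record $(U,s_U)$. We show that a second application gives the other type.

If the first type is (B), then $s_U\ge sd/Q^2\ge Q^4d/b>3k/r$. So $|U|>k$ by (1), and the second type is (H).

If the first type is (H), we claim that $|U|<k/(3\rho)$. When $|X|\le n^{0.9}$, this follows from (2). When $\Phi\ge Q^6$, we have $s_U^2/|U|\ge Q^4$, and also $s_U\le d$. If $|U|\ge k/(3\rho)$, then (1) gives $s_U/|U|\le9\rho/r$. This implies $s_U^2/|U|\le9\rho^2$, a contradiction. So the claim holds, and the second type is (B).

In either order, $s'=sb/(16\ell^2h)$ and $|X'|\le(3\rho\Delta/k)|X|/h^2$. By (3), the quality is multiplied by $\Omega(Q^\epsilon/\ell^4)$. The lemma follows from $\ell=O(\log Q)$ and $16\ell^2h\le160\rho^2$. □

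Choose $v\in H$ and let $(X_0,s_0)=(N(v),d)$. Then $|X_0|\le\Delta\le b^2k$, so $\Phi_0\ge1$. Successive rounds give records $(X_i,s_i)$, for $0\le i\le t^2$, with
$$\Phi_i\ge Q^{\epsilon i/2},\qquad|X_i|\le b^{2i+2}k,\qquad d\Big(\frac{b}{160\rho^2}\Big)^i\le s_i\le db^i.\tag{7}$$
Lemma 4.4 applies each time, because these bounds and $\delta=t^{-6}$ imply $s_i\ge n^{0.1}$ and $|X_i|\le n^{0.9}$. For $i\ge t$ we have $\Phi_i\ge Q^{50}$. There are two cases.

1. $|X_i|>k$ for some $t\le i\le t^2$.
2. $|X_i|\le k$ for all $t\le i\le t^2$.

If $b\ge160\rho^2$, that is, if $k\le r^2/160$, then $s_t\ge d>3k/r$. By (1), case 1 holds.

### 4.3 Long walks

The next lemma is used in both cases.

**Lemma 4.5** *Let $(X,s)$ be a record and let $\beta=sd/k$. Suppose that*
$$\min\{\beta,b\beta\}\ge Q^3,\qquad k<|X|\le\frac{k^2}{Q^3\max\{1,b^2\}}.$$
*Put $\mu=b\beta^2/Q^3$ and $\nu=Q^{10}\mu^2/\Phi^2$. For suitable $w$ and $v$, the walk operation satisfies*
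$$|B_{2j}\cap H|\ge\mu^j,\qquad|B_{2j}|\le\nu^j,$$
*both for $j=1$ and for every $1\le j\le n/2$ with $\nu^j\le k$.*

**Proof:** We use the following pruning fact twice. If $e(P,P')=e>0$, then $P$ and $P'$ have nonempty subsets between which the minimum degrees are at least $e/(2|P|)$ and $e/(2|P'|)$, respectively. To prove it, treat the two sides as disjoint and repeatedly delete vertices below these thresholds. Fewer than $e$ edges are lost.

Since $s=\beta d/b\ge Q^2/b$, inequality (6) holds. Pruning gives $P\subseteq X\cap H$ and $P'\subseteq H\setminus Z(X)$ with minimum degrees at least $d/4$ and $d|X\cap H|/(4k)\ge\beta/4$.

Choose $w\in P'$. The set $X\cap N(w)$ has size at most $a:=3\rho|X|/k\le k$, and it contains at least $\beta/4$ vertices of $P$. By Lemma 3.3, the set $Y'=Y\cap P'$ satisfies
$$|Y'|\ge d\beta/(64\rho)>3k/r .$$
Hence $|Y|>k$ by (1). Also $|Y|\le Da$, so $a':=3\rho|Y|/k\le Q^2b^2a\le k$.

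Let $e=e(P,Y')$. Then $e\ge|Y'|\,d\,|X\cap H|/(4k)$, and so
$$e/|P|\ge b\beta/(256\rho),\qquad e/|Y'|\ge\beta/4 .$$
Both quantities are at least $4\rho$. By Lemma 3.2, removing $Z(Y)$ from $P$ loses at most $\rho(|P|+|Y'|)\le e/2$ edges. Pruning again gives
$$X''\subseteq(X\cap H)\setminus Z(Y),\qquad Y''\subseteq(Y\cap H)\setminus Z(X),$$
with minimum degrees at least $b\beta/(1024\rho)$ and $\beta/16$. These too are at least $4\rho$. Choose $v\in X''$.

By the definition of $Z$, the sizes of $B_0,B_1,\dots$ grow by factors of at most $a'$ and $a$ alternately, and $a,a'\ge1$. Since $a=3\rho\beta^2/\Phi$, we have $aa'\le Q^4b^2\beta^4/\Phi^2=\nu$. This proves the upper bound. It also shows that $B_0,\dots,B_{2j-1}$ have size at most $k$ for the stated values of $j$.

We may therefore apply Lemma 3.3 to their intersections with $X''$ and $Y''$ in turn. Every two steps multiply the size of this intersection by at least
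$$\frac{b\beta}{4096\rho^2}\cdot\frac{\beta}{64\rho}\ge\mu .\qquad\square$$

**Lemma 4.6** *Case 1 leads to a contradiction using sets of depth $O(t^2)$.*

**Proof:** Let $(X,s)$ be the record given by case 1. By (7), $b>1$ and $\beta=sd/k\le b^{t^2+1}$. By (1), $Q^{50}\le\Phi\le3bs/r=3\rho\beta$. Also $|X|\le n^{0.9}$. So Lemma 4.5 applies, with
$$Q^3\le\mu\le b^{2t^2+3},\qquad\nu\le(\mu/Q)^2 .$$

Let $j$ be the largest integer with $(\mu/Q)^{2j}\le k$. Since $b\le n^{3\delta}$ and $\delta=t^{-6}$, we have $j\ge8t^2+12$. The pair $(B_{2j},\mu^j)$ is a record of size at most $k$ and quality at least $bQ^{2j}$. The maximality of $j$ and (1) give
$$Q^{j+1}\sqrt k/\mu<\mu^j\le3k/r\le Q\sqrt k .$$
Thus $\mu>Q^j$, which forces $b\ge Q^4$.

Apply (5) to this record. The result has quality at least $Q^{2j-3}\ge Q^6$. Its second coordinate is $\mu^jd/(4\rho)\ge k/\mu$, because $d\ge\sqrt k$. Each further round multiplies this coordinate by at least $b/Q^2\ge\sqrt b$. After $4t^2+7$ rounds it exceeds $k$, contradicting (4). □

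### 4.4 Walks of length 2

In case 2 we have $b<160\rho^2\le Q^2$. Here we drive $s$ down while keeping the quality high, until the left inequality of (4) fails. Put
$$K=64\ell\rho^2Q^3d/b^4,\qquad\text{so that}\qquad Q^3d/b^4\le K\le Q^6d/b^4 .$$

**Lemma 4.7** *Suppose that $b\le Q^2$. Let $(X,s)$ be a record with $\Phi\ge Q^{50}$, $s\le Qd/b$ and $s^2/K\ge Q$. Then three operations produce a record with $s'=s^2/K$ and $\Phi'\ge\Phi^2/Q^{18}$.*

**Proof:** We have $|X|=bs^2/\Phi\le k/Q^{48}$. By (5), $W=N(X)$ gives a record $(W,sd/(4\rho))$ of quality $\Phi_W\ge\Phi/(Q^3b)$. For this record $\beta=sb/(4\rho)$.

Since $s\ge\sqrt K\ge n^{0.1}$, we have $\min\{\beta,b\beta\}\ge Q^3$ and $sd/(4\rho)>3k/r$. By (1), $|W|>k$. By (3), $|W|\le D|X|\le k^2/Q^{42}$. So Lemma 4.5 applies to $W$ with $j=1$. It yields a record $(B_2,\mu)$, with $\mu=b^3s^2/(16\rho^2Q^3)$, of quality at least
$$b\Phi_W^2/Q^{10}\ge\Phi^2/(Q^{16}b).$$

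Now $\mu d/(4\ell k)=s^2/K\ge Q$. Hence $\mu>3k/r$ and $\mu\ge Q^2/b$. By (1), $|B_2|>k$, and a step of type (H) completes the proof. □

Squaring can overshoot the value that we want to reach, so we correct the value after each squaring.

**Lemma 4.8** *Case 2 leads to a contradiction using sets of depth $O(t^2+\log\log n)$.*

**Proof:** Define the *position* of a record as $z=\log_Q(K/s)$, and let
$$u=\max\{4,\ 2+\log_Q(1/b)\},\qquad y_0=(t+4)u,\qquad y^*=\log_Q(K/Q).$$
By (2), $y^*\ge y_0$. A record of quality at least $Q^{50}$ can be moved in three ways.

- A round increases $z$ by at most $u$. If $u>4$, it increases $z$ by at least $u-2\ge u/2$.
- Dividing $s$ by $Q^x$, for $x\ge0$, adds $x$ to $z$ and divides the quality by $Q^{2x}$.
- If $3u\le z\le y^*/2$, the hypotheses of Lemma 4.7 hold. It doubles $z$ and gives quality at least $Q^{82}$.

The positions $z_i$ of the records in (7) satisfy $z_0\le4u$ and $z_t\le y_0$. For $t\le i\le t^2$, case 2 and (1) give $s_i\le Qd/b$, and so $z_i\ge-4$.

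Say that a record *attains* $y$ if its quality is at least $Q^{50}$ and $y-u\le z\le y$. We claim that every $y\in[y_0,y^*]$ is attained at depth $O(t^2+\log(y/y_0))$.

Suppose first that $y\le2y_0$. If $z_i>y$ for some $t<i\le t^2$, take the first such $i$. Then record $i-1$ attains $y$. This always happens when $u>4$, since then
$$z_{t^2}\ge-4+(t^2-t)u/2>2y_0 .$$
If it does not happen, then $u=4$ and $-4\le z_{t^2}\le y\le8t+32$. Decrease $s_{t^2}$ until the position is $y$. The quality remains at least $Q^{50t-2(8t+36)}\ge Q^{50}$.

If $y>2y_0$, take a record that attains $y/2$ and double its position. The new position lies in $[y-2u,y]$. If it is below $y-u$, correct it: use one or two rounds when $u>4$, and divide $s$ by $Q^4$ when $u=4$. This proves the claim.

A record that attains $y^*$ has $s\le Q^{1+u}\le Q^7/b$. But (4) gives $s\ge Q^{50}/b$. □

### 4.5 Algorithm B

Algorithm B runs algorithm A with accuracy $\delta^2/2$. For every candidate $d$ that satisfies (2), it also applies Lemma 2.3 with Procedure 3. It returns the best solution found.

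In Procedure 3 we take $m=O(t^2+\log\log n)$, large enough to include all sets used in Lemmas 4.6 and 4.8. If $k\le r^2/160$, only case 1 can occur, and $m=O(t^2)$ suffices. The assumption that the procedure finds no dense set is then contradictory, so it solves the search problem. The total time is $n^{O(m+1/\delta^2)}$. This proves Theorem 4.1.

## 5 Limits to further improvement

### 5.1 The exponent 1/3

The Dense versus Random conjecture [CDK, Hypothesis 2.3] includes the following assertion. For every small fixed $\zeta>0$, no polynomial time algorithm distinguishes, with high probability, $G(N,N^{-1/2})$ from an arbitrary $N$-vertex graph whose densest $\sqrt N$-vertex subgraph has density $\Theta(N^{1/4-\zeta})$.

**Proposition 5.1** *Assume this conjecture, and fix $1/4\le\gamma<1$ and $\eta>0$. No polynomial time algorithm has ratio $O((n/d^*)^{1/3-\eta})$ on all instances with $n^{\gamma-\eta}\le d^*\le n^{\gamma+\eta}$.*

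**Proof:** Let $k_0=\sqrt N$, and let $d_0$ be the optimum for $k_0$ in the given graph. Replace each vertex by $h$ copies and each edge by a complete bipartite graph. Put $n=hN$ and $k=hk_0$.

We claim that $d^*=\Theta(hd_0)$. The lower bound is clear. For the upper bound, a $k$-set containing a fraction $x_v$ of the copies of each $v$ spans $h^2\sum_{uv\in E}x_ux_v$ edges. Select each original vertex $v$ independently with probability $x_v$. By averaging, any $p$ vertices span $O(d_0k_0(1+p/k_0)^2)$ edges, and here $\mathbb E[p^2]\le2k_0^2$. So $\sum_{uv\in E}x_ux_v=O(d_0k_0)$, which proves the claim.

Take $h=\lceil N^\lambda\rceil$, where $(1/4+\lambda)/(1+\lambda)=\gamma$, and take $\zeta$ small in terms of $\eta$. In the dense case, $d^*$ is in the stated range and $n/d^*=\Theta(N^{3/4+\zeta})$. The algorithm would therefore find density $hN^{\Omega(\eta)}$. In the random case, Chernoff and union bounds give $d^*=O(h\log N)$ with high probability. This distinguishes the two cases. □

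### 5.2 The power of the logarithm

Let $k=\sqrt n$, and consider a random graph of average degree $\bar D=\sqrt n\ln n$. With high probability it has $d^*=O(\log n)$. A ratio of $o(n^{1/4}/\sqrt{\log n})$ would therefore detect planted $k$-vertex subgraphs of some density $o(\sqrt{\bar D})$. This is below both the eigenvalue threshold $\sqrt{\bar D}$ and the log-density threshold $k^{\log_n\bar D}=\sqrt{\bar D}$ of [BCCFV]. The observation is not a hardness proof, but it suggests that the power $1/2$ approached in Theorem 4.1 is the limit of these methods.

## References

[BCCFV] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010. arXiv:1001.2891.

[CDK] E. Chlamtáč, M. Dinitz and R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. *FOCS*, 2012. arXiv:1205.0144.

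[CDM] E. Chlamtáč, M. Dinitz and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017. arXiv:1611.07866.

[FKP] U. Feige, G. Kortsarz and D. Peleg. The dense $k$-subgraph problem. *Algorithmica* 29 (2001), 410–421.

[GGT] G. Gallo, M. D. Grigoriadis and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18 (1989), 30–55.

[JPRX] C. Jones, A. Potechin, G. Rajendran and J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. *STOC*, 2023. arXiv:2303.17506.

[KST] T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.* 3 (1954), 50–57.

[Man] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017. arXiv:1611.05991.

[SS] G. N. Sárközy and S. Selkow. An extension of the Ruzsa–Szemerédi theorem. *Combinatorica* 25 (2005), 77–84.

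## Appendix

**Proof of Lemma 2.3:** Sets of fewer than $k$ vertices are padded arbitrarily. If $d<r$, take the endpoints of $\lfloor k/2\rfloor$ edges, or of all edges if there are fewer. The result is optimal or has density at least $2/3$.

Otherwise, start with $W=\emptyset$. Call the search procedure, add the dense set it returns to $W$, and delete the edges spanned by that set. Repeat until $|W|\ge k$ or the procedure fails. Every successful call deletes an edge, so there are at most $n^2$ calls.

The optimum set initially spans $4dk$ edges. If the procedure fails, more than $2dk$ of them have been deleted. They all lie inside $W$, and $|W|<k$, so $W$ gives density at least $4d$.

If $|W|\ge k$, then $|W|<3k$, and $W$ spans at least $\rho k/4$ edges of the original graph. Remove vertices of minimum degree from $W$ until $k$ remain. This keeps at least a fraction $\frac{k(k-1)}{3k(3k-1)}\ge\frac1{15}$ of the edges, so the density is $\Omega(\rho)=\Omega(d^*/r)$. □
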